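# Large sparse random networks of excitable nodes with inhibition are active one third of the time at criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory nodes make the activity of a critical excitable network effectively ceaseless. We ask how often a node fires during this activity. We study the model of Larremore *et al.* on a fixed directed random network with $N$ nodes, mean degree $N^{\kappa}\le k\le N^{1-\kappa}$, and bounded weights of positive mean. When the largest eigenvalue is exactly one, we prove that every node's firing rate tends to $1/3$ as $N\to\infty$, whatever the weight distributions and the fixed, positive inhibitory fraction. Rates are measured from a random start, over any period much longer than $N\log k$ and at most $\exp(N^{\kappa/4})$. The network attains this rate by switching between near silence and near saturation. We find the switching rates and the activity distribution throughout a critical window of width $1/(N\log k)$. Tuning the mean weight instead of the realized eigenvalue misses this window, and gives a limiting rate of $0$ or $1$ with equal probability.

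---

Excitable networks are a standard setting for the study of criticality in neural tissue [1], and their critical point is located by the largest eigenvalue $\lambda$ of the coupling matrix [2]. Larremore, Shew, Ott, Sorrentino and Restrepo [3] found that with inhibitory nodes, activity at $\lambda=1$ becomes effectively ceaseless. They explained this with a branching function $\Lambda(S)$, the mean factor by which an activity level $S$ is multiplied in one step. Away from criticality, the equation $\Lambda(S)=1$ selects a firing rate. At criticality $\Lambda\approx1$ on a wide plateau, which singles out no rate. Agrawal *et al.* [4] computed the activity distribution numerically from a one-dimensional approximation, in order to study its entropy. Buendía *et al.* [5] found the rate $1/2$ for networks in which all nodes have identical numbers of excitatory and inhibitory inputs. In this Letter we determine the critical firing rate for the random networks of Ref. [3], with no mean-field approximation.

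In the model of Ref. [3], node $n$ is active or quiescent at time $t$, written $s_n(t)=1$ or $0$. Given the past, nodes update independently, and

$$
s_n(t+1)=1\quad\text{with probability}\quad \sigma\Big(\sum_m A_{nm}s_m(t)\Big),\tag{1}
$$

where $\sigma(x)=\min(1,\max(0,x))$. The activity is $S(t)=N^{-1}\sum_n s_n(t)$. Initially, nodes are active independently with a fixed probability $S_0\in(0,1)$.

The network is drawn once and then held fixed. It has $\lfloor\alpha N\rfloor$ inhibitory nodes, with $\alpha\in(0,1)$ fixed. Each link $m\to n$, $m\ne n$, is present independently with probability $k/N$, where $N^\kappa\le k\le N^{1-\kappa}$ for a fixed $\kappa\in(0,1/2)$. Its weight $W_{nm}$ is drawn independently from a fixed law $\nu_E$ on $(0,w]$ if $m$ is excitatory, and from a fixed law $\nu_I$ on $[-w,0)$ if $m$ is inhibitory. Absent links have weight zero. The two laws have means $w_E$ and $-w_I$. We assume that $\nu=(1-\alpha)\nu_E+\alpha\nu_I$ has positive mean $\beta=(1-\alpha)w_E-\alpha w_I$.

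Let $\lambda_0$ be the eigenvalue of largest modulus of $A^0=W/(\beta k)$. With probability tending to one it is real and close to $1$. We set $A=(\lambda/\lambda_0)A^0$, so that $\lambda$ is the realized eigenvalue, and allow any $\lambda$ with

$$
|\lambda-1|\le \frac{\log N}{\sqrt{Nk}}.\tag{2}
$$

The relevant effective size, time scale and distance from criticality are

$$
N_e=\frac{N\beta^2}{(1-\alpha)w_E^2+\alpha w_I^2},\qquad \tau=N_e\log k,\qquad \theta_N=\tau(\lambda-1).\tag{3}
$$

When $w_E=w_I$, as in the simulations of Ref. [3], $N_e=(1-2\alpha)^2N$. Our main result is that the firing rate is

$$
\rho(\theta)=\frac{e^\theta-1}{e^\theta-1+2\theta},\qquad \rho(0)=\frac13,\quad \rho(-\infty)=0,\quad\rho(\infty)=1.\tag{4}
$$

**Theorem.** *There are sets $\mathcal G_N$ of networks, of probability tending to one, with the following property. Take any sequence of networks in $\mathcal G_N$ and any $\lambda=\lambda_N$ obeying Eq. (2), with $\theta_N\to\theta\in[-\infty,\infty]$. Let $T/\tau\to\infty$ with $T\le T_*=\exp(N^{\kappa/4})$. Then, with probabilities taken over the dynamics alone:*

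*(A) For some constant $c>0$, with probability tending to one,*
$$c\,\frac{\log N}{k}\le S(t)\le 1-c\sqrt{\frac{\log N}{k}}\qquad\text{for all }t\le T_*.$$

*(B) $\max_n\big|T^{-1}\sum_{t<T}s_n(t)-\rho(\theta)\big|\to0$ in probability.*

*(C) If $\theta$ is finite, the empirical distribution over $t<T$ of*
$$
Y(S(t))=\frac1{\log k}\log\frac{S(t)}{1-S(t)}
$$
*converges weakly, in probability, to the law on $[-1,\frac12]$ with density proportional to $e^{2\theta\max(y,0)}$.*

*(D) If $\theta$ is finite, the finite-dimensional distributions of $\big(S(\lfloor \hat t\tau\rfloor)\big)_{\hat t>0}$ converge to those of a Markov chain on $\{0,1\}$. The chain starts at $1$ with probability $S_0$. It jumps up at rate $1/2$ and down at rate $\theta/(e^\theta-1)$, read as $1$ when $\theta=0$.*

Ref. [3] aims at $\lambda=1$ by fixing the mean weight, which in our notation means taking $A=A^0$. The resulting error in $\lambda$ is of order $(Nk)^{-1/2}$, far larger than the window $1/\tau$.

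**Corollary.** *Let $A=A^0$ and let $T$ be as above. Then*
$$\max_n\Big|T^{-1}\sum_{t<T}s_n(t)-\mathbb 1\{\lambda_0>1\}\Big|\to0$$
*in probability over network and dynamics, and $\Pr(\lambda_0>1)\to1/2$.*

Complete proofs are in the Supplementary Material. The value $1/3$ has a simple interpretation. On the plateau, activity diffuses without drift and with variance $S(1-S)/N_e$ per step. Such a diffusion has occupation density proportional to $1/[S(1-S)]$ [6], so it spends equal time in each decade of $S$ near silence and in each decade of $1-S$ near saturation. Up to logarithms, the plateau ends below at $S\sim1/k$, where inputs turn negative and inhibition is wasted. It ends above at $1-S\sim1/\sqrt k$, where the nodes with the largest total input weight saturate. There are therefore twice as many decades at the bottom as at the top. In contrast, if all rows of $A$ sum to one, as in the critical networks of Ref. [5], exchanging active and quiescent nodes is a symmetry of Eq. (1).

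The two ends of the plateau were estimated heuristically in Ref. [4], and the drift produced by the corners of $\sigma$ is the "Jensen's force" of Ref. [5]. Two-state limits are known for one-dimensional processes with strong noise that vanishes at the boundary [7,8]. Here the main task is to justify a one-dimensional description on a fixed network. We weight nodes by the left eigenvector, in the spirit of Ref. [2]. This vector is negative on inhibitory nodes, so Jensen's inequality does not even give the sign of the drift. We obtain the sign by comparing rare input fluctuations at excitatory and inhibitory nodes with vanishing relative error. The outcome differs from the Fokker–Planck description in Ref. [3], whose density is flat on the plateau and whose diffusion coefficient contains $N$ in place of $N_e$.

In summary, the firing rate at criticality is set by the ratio of two exponents, and so is independent of the amount of inhibition that sustains the activity. The separation into two states develops only as $\log k$ grows, so it is compatible with the broad distributions simulated at $k=200$ in Ref. [3]. Our results do not cover bounded degrees or times beyond $T_*$.

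---

## Supplementary Material

### Notes on notation and standard results

Put
$$L=\log N,\qquad \eta=\sqrt{L/k},\qquad \varsigma^2=\beta^{-2}\!\int y^2\,\nu(dy),\qquad J=\lceil4/\kappa\rceil.$$
We write $\mathbf 1$ for the all-ones vector, $y^\pm=\max(\pm y,0)$, and $\bar\Phi$ for the standard normal tail. The *type* of a node is excitatory or inhibitory. Throughout, $N$ is large and $c,C$ are positive constants independent of $N$. Error terms are uniform in nodes, states and times.

Besides the Chernoff, Azuma, Efron–Stein and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, we use three results.

*Bernstein's inequality* [9,10]. A martingale with increments bounded by $a$ and total conditional variance at most $\Sigma^2$ deviates by $r$ or more with probability at most $2\exp[-r^2/(2\Sigma^2+2ar/3)]$. The same bound, multiplied by $N$, holds for the spectral norm of an $N\times N$ matrix of independent centered entries bounded by $a$, whose variances sum to at most $\Sigma^2$ in each row and column.

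*Cramér's theorem* [11]. A sum of independent centered variables bounded by $a$, with total variance $\Sigma^2$, exceeds $z\Sigma$ with probability $(1+o(1))\bar\Phi(z)$ whenever $z\ge0$ and $(1+z^3)a/\Sigma\to0$.

*The Gärtner–Ellis theorem* [12]. Suppose $z\to\infty$ and $z^{-1}\log \mathrm Ee^{aZ}\to\Gamma(a)$ for all real $a$, with $\Gamma$ finite and differentiable. Then $Z/z$ obeys a large deviation principle with speed $z$, whose rate function is the Legendre transform $\Gamma^*$.

### Derivation of the network properties

Let $v_m=w_E/(\beta N)$ for excitatory $m$ and $v_m=-w_I/(\beta N)$ for inhibitory $m$. Then $v\cdot\mathbf 1=1+O(1/N)$ and $\|v\|_2^2=(1+o(1))/N_e$. Define the row sums $R=A\mathbf 1$ and $R^0=A^0\mathbf 1$, and put $r_n=\sqrt k\,(R^0_n-1)/\varsigma$. Let $u$ be the left eigenvector of $A$ for $\lambda$, normalized by $u\cdot\mathbf 1=1$, and let $B=A-\lambda\mathbf 1u^T$.

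We observe the network through a family $\mathcal V$ of $O(N^2)$ test vectors:

- the vector $u$;
- the indicator vectors of the two types, divided by $N$;
- the rows of $A$;
- the vectors $f^{n,H}_m=k^{-1}\mathbb 1\{W_{nm}\in H\}$, for each node $n$ and each closed half-line $H$ not containing $0$.

**Lemma 1.** *The variable $\sqrt{N_ek}\,(\lambda_0-1)/\varsigma$ is asymptotically standard normal. With probability tending to one, the following hold for all $\lambda$ obeying Eq. (2).*

*(i) All in- and out-degrees are at most $2k$. Each ordered pair of nodes is joined by at most $CLkN^{-\kappa}$ paths of length two.*

*(ii) $\lambda_0$ is real, simple, and obeys Eq. (2). Moreover $u_n=(1+O(\eta))v_n$ and $\|B\|_2\le C\eta$.*

*(iii) $f^{n,H}\cdot\mathbf 1=\nu(H)+O(\eta)$, and $|f\cdot(R-\lambda\mathbf 1)|\le C\eta N^{-\kappa/2}$ for all $f\in\mathcal V$.*

*(iv) $\max_n|r_n|\le C\sqrt L$. If $U$ is a type or the set of in-neighbors of a node, then for $0\le z\le L$,*
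$$\#\{m\in U:r_m>z\}=(1+o(1))\,|U|\,\bar\Phi(z)+O(L^2).$$

We define $\mathcal G_N$ by (i)–(iv). On $\mathcal G_N$, the absolute row and column sums of $A$ and $B$ are bounded, as are the $\ell^1$ norms of the test vectors.

*Proof.* Part (i) follows from Chernoff's inequality, since the mean number of paths is at most $k^2/N\le kN^{-\kappa}$ and $kN^{-\kappa}\ge1$.

For (ii), write $A^0=\mathbf 1v^T+D$. Then $D=\tilde D-\operatorname{diag}(v)$, where $\tilde D=A^0-\mathrm EA^0$. Bernstein's inequality gives $\|D\|_2\le C\eta$ and $\|D^Tv\|_\infty\le C\eta/N$. The matrix $\mathbf 1v^T$ is $1+O(1/N)$ times a rank-one projection of bounded norm. Hence $A^0$ has one simple eigenvalue $\lambda_0=1+O(\eta)$, necessarily real, and all others are $O(\eta)$.

The eigenvector equation $u^T(\lambda_0-D)=(u\cdot\mathbf 1)v^T$ shows that $u\cdot\mathbf 1\neq0$. After normalization it gives

$$
u^T=\sum_{j\ge0}\lambda_0^{-j-1}v^TD^j,\qquad \lambda_0=\sum_{j\ge0}\lambda_0^{-j}\,v^TD^j\mathbf 1.\tag{S1}
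$$

In the first series, the terms $1\le j\le J$ have entries $O(\eta/N)$, because the absolute column sums of $D$ are bounded. The terms $j>J$ contribute $O(N^{-2})$ to each entry, by the bound on $\|D\|_2$. This proves the estimate on $u$. Since $B=(\lambda/\lambda_0)(D-\mathbf 1u^TD)$, we also get $\|B\|_2\le C\eta$.

In the second series, dropping the terms $j>J$ and replacing $D$ by $\tilde D$ costs $O(1/N)$. For fixed $j\geq 1$,

$$\mathrm E\,(v^T\tilde D^j\mathbf 1)^2\le C\,k^{-j}/N.\tag{S2}$$

To see this, expand the square over pairs of walks of length $j$. A pair contributes only if each of its $a$ distinct links is used at least twice, so $a\le j$. It then contributes $O(N^{-2}(k/N)^ak^{-2j})$. If the two walks meet, they visit at most $a+1$ nodes. If they do not, each repeats a link and so contains a cycle, and together they visit at most $a$ nodes. Summing over the nodes gives Eq. (S2).

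Thus the terms $j\ge2$ are $o((Nk)^{-1/2})$ in probability. The term $v^T\tilde D\mathbf 1$ is a sum of independent variables of size $O(1/(Nk))$, with total variance $(1+o(1))\varsigma^2/(N_ek)$. The central limit theorem gives the normal limit, and with it the rest of (ii).

The first claim of (iii) follows from Chernoff's inequality for the number of inputs of each type and the DKW inequality for their weights. For the second, note that $u\cdot(R-\lambda\mathbf 1)=0$, and that entrywise
$$R-\lambda\mathbf 1=(\lambda/\lambda_0)\tilde D\mathbf 1+O(L/\sqrt{Nk}).$$
A test vector built from row $n$ vanishes at coordinate $n$. Conditionally on row $n$, and omitting the factor $\lambda/\lambda_0$ for rows of $A$, the quantity $f\cdot\tilde D\mathbf 1$ is therefore a sum of independent centered terms of size $O(k^{-2})$ and total variance $O(k^{-2})$. The same bounds hold for the two type vectors. Bernstein's inequality and a union bound give $f\cdot\tilde D\mathbf 1=O(\sqrt L/k)$, which suffices.

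For (iv), Bernstein's inequality bounds $\max_n|r_n|$. The sum $R_n^0$ has mean $1+O(1/N)$ and variance $(1+O(k/N))\varsigma^2/k$. Cramér's theorem therefore gives $\Pr(r_n>z)=(1+o(1))\bar\Phi(z)$ on $[0,L]$. The $r_m$ are independent, and the in-neighborhood of $n$ excludes $n$ and depends only on row $n$. By Bernstein's inequality, each count is within $C(\sqrt{ML}+L)=O(M/L+L^2)$ of its conditional mean $M$, simultaneously for all $U$ and all $z$ in a grid of mesh $L^{-2}$. Monotonicity in $z$ fills in the grid. ∎

### Derivation of the drift and variance

From now on the network is fixed in $\mathcal G_N$. For a vector $p\in[0,1]^N$ of firing probabilities, put
$$X=u\cdot p,\qquad V=X(1-X),\qquad x=p-X\mathbf 1.$$
We call $p$ *regular* if

$$
c_0\eta^2\le X\le1-c_0\eta,\qquad \|x\|_\infty\le N^{-\delta},\qquad |f\cdot x|\le N^{-\delta}V\ \text{ for all }f\in\mathcal V.\tag{S3}
$$

The *lower layer* is $X<C_0\eta^2$, the *upper layer* is $X>1-C_0\eta$, and the rest is the *plateau*. We will choose $C_0>2$ large, then $c_0<1$ small, and then $\delta\in(0,\kappa/9)$ small.

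Let the $s_n$ be independent Bernoulli variables with means $p_n$. Define the inputs $I=As$, the next probabilities $p'=\sigma(I)$, and the correction $d=p'-I$ due to the corners of $\sigma$. Then

$$
X':=u\cdot p'=\lambda\,u\cdot s+u\cdot d,\qquad \mathrm EX'=\lambda X+b,\qquad b:=u\cdot\mathrm Ed.
$$

**Lemma 2.** *The constants can be chosen so that the following hold for every regular $p$.*

*(a) $\sum_m|f_m|\,\mathrm E|d_m|\le N^{-3\delta}V$ for all $f\in\mathcal V$. On the plateau, $|b|\le N^{-2}$.*

*(b) With probability at least $1-\exp(-cN^{\kappa/3})$, for all $f\in\mathcal V$,*
$$|f\cdot(p'-\mathrm Ep')|\le N^{-\kappa/3}V,\qquad N^{-1}|\mathbf 1\cdot(s-p)|\le N^{-\kappa/3}V,\qquad\|I-\mathrm EI\|_\infty\le N^{-\kappa/3}.$$

*(c) $\operatorname{Var}X'=(1+o(1))V/N_e$.*

*(d) In the upper layer $b\le N^{-1-\kappa/3}$. If $1-X\le2c_0\eta$, then $b\le-N^{-\kappa/4}V$.*

*(e) In the lower layer $b>0$. If $X\le2c_0\eta^2$, then $b\ge N^{-\kappa/4}V$.*

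*Proof.* Regularity gives $kV\ge c_0L/2$ and $|\mathrm EI_n-XR_n|\le N^{-\delta}V$. The test vectors $f^{n,H}$ give $\sum_{m\to n}p_m\le CkX$ and $\sum_{m\to n}(1-p_m)\le Ck(1-X)$. With Bernstein's inequality, this yields

$$
\sum_{m\to n}p_m(1-p_m)\le CkV,\qquad \Pr(|I_n-\mathrm EI_n|\ge a)\le2\exp\Big(-\frac{cka^2}{V+a}\Big).\tag{S4}
$$

The constants here do not depend on $C_0$, $c_0$ or $\delta$.

*Part (a).* Call $n$ *exposed* if $R_n-1>(1-X)/2$. Let $a_*=\max|A_{nm}|$, so that $a_*=O(1/k)=o(V)$, and let $\mathcal E_n$ be the event $I_n\notin[a_*,1-a_*]$. If $n$ is not exposed, then $\mathrm EI_n\in[V/3,1-V/3]$ and $|d_n|\le|I_n-\mathrm EI_n|\,\mathbb 1_{\mathcal E_n}$. Equation (S4) and the Cauchy–Schwarz inequality then give

$$
\Pr(\mathcal E_n)\le e^{-c_1kV},\qquad \mathrm E|d_n|\le Ve^{-c_1kV},\tag{S5}
$$

with $c_1$ independent of $C_0,c_0,\delta$. Choose $C_0$ so that $c_1C_0\ge6$ and $\max_n|R_n-1|\le C_0\eta/2$. Exposed nodes then occur only in the upper layer. On the plateau $kV\ge C_0L/2$, so $|b|\le N^{-2}$.

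An exposed node has $\mathrm E|d_n|\le\mathrm E|I_n-1|=O(\eta)=O(V)$, and $r_n>c_0\sqrt L/(3\varsigma)$. By Lemma 1(iv), there are $O(N^{1-c'})$ exposed nodes in all and $O(kN^{-c'})$ in any in-neighborhood, where $c'>0$ depends on $c_0$ but not on $\delta$. Together with Eq. (S5), this proves (a) for $3\delta<\min(c',c_1c_0/2)$.

*Part (b).* Flipping $s_l$ changes $f\cdot p'$ by at most $a_l=\sum_m|f_m||A_{ml}|$. By Lemma 1(i), $a_l\le a:=CLN^{-\kappa}/k$. By Eq. (S4), $\sum_lp_l(1-p_l)a_l^2\le CaV$. Apply Bernstein's inequality to the martingale that reveals the $s_l$ one at a time. Since $V/a\ge cN^\kappa$, the first bound fails with probability at most $2\exp(-cN^{\kappa/3})$.

Next, for each type $U$,

$$\sum_{n\in U}p_n(1-p_n)=(1+o(1))|U|V.\tag{S6}$$

Indeed, if $X\le1/2$, then each $1-p_n$ is $(1+o(1))(1-X)$, and the average of $p_n$ over $U$ is $(1+o(1))X$. The case $X>1/2$ is symmetric. The second bound in (b) follows from Bernstein's inequality, Eq. (S6) and $NV\ge cN^\kappa$. The third follows from Eq. (S4). A union bound completes (b).

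*Part (c).* Equation (S6) and Lemma 1(ii) give $\operatorname{Var}(u\cdot s)=(1+o(1))V/N_e$. Flipping $s_l$ changes $u\cdot d$ by at most $CN^{-1}\sum_n|A_{nl}|\mathbb 1_{\mathcal E_n}$. The Efron–Stein inequality, the bound on column sums and Eq. (S4) give

$$
\operatorname{Var}(u\cdot d)\le\frac C{N^2}\sum_{l,n}p_l(1-p_l)|A_{nl}|\Pr(\mathcal E_n)\le\frac{CV}{N^2}\sum_n\Pr(\mathcal E_n).
$$

This is $o(V/N)$, by Eq. (S5) and the count of exposed nodes, and (c) follows.

*Part (d).* Put $z=\sqrt k(1-X)/\varsigma$, which is of order $\sqrt L$. By Eq. (S4), $|I_n-\mathrm EI_n|\le N^{-\delta}\eta$ except with probability $O(N^{-4})$. In that case
$$I_n-1=\varsigma k^{-1/2}\big(r_n-z+O(N^{-\delta}\sqrt L)\big).$$
So, up to $O(N^{-4})$, the quantity $-\mathrm Ed_n$ lies between the two values $\varsigma k^{-1/2}(r_n-z\pm L^{-1})^+$.

Let $\chi(z)=\int_z^\infty\bar\Phi(y)\,dy$. Then $\chi(z)=e^{-(1+o(1))z^2/2}$ and $\chi(z\pm L^{-1})=(1+o(1))\chi(z)$. Integrating Lemma 1(iv) gives, for each type $U$,
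$$\sum_{n\in U}(r_n-z\pm L^{-1})^+=(1+o(1))|U|\chi(z)+O(L^3).$$
Now $u_n=(1+o(1))v_n$, the vector $v$ is constant on each type, and $v\cdot\mathbf 1=1+o(1)$. Therefore

$$
b=-\varsigma k^{-1/2}\big[(1+o(1))\chi(z)+O(L^3/N)\big].
$$

This proves (d), provided $2c_0^2/\varsigma^2<\kappa/4$.

*Part (e).* Now put $z=kX\in[c_0L,C_0L]$. Fix $n$ and let $Z=\sum_mW_{nm}s_m$. By Eq. (S4),

$$\mathrm Ed_n=\frac{\lambda}{\lambda_0\beta k}\,\mathrm EZ^-+O(e^{-ck}).\tag{S7}$$

We show that $\mathrm EZ^-$ is independent of $n$ up to a factor $1+o(1)$.

Let $\mu$ be the measure that places mass $p_m$ at $W_{nm}$ for each $m\to n$. By Eq. (S3) and Lemma 1(iii), $\mu(H)=z\nu(H)+O(N^{-\delta}L)$ for all closed half-lines $H$ not containing $0$. Also $p_m\le2N^{-\delta}$. Integrating by parts, for Lipschitz $\phi$ with $\phi(0)=0$ we obtain

$$
\Big|\int\phi\,d(\mu-z\nu)\Big|\le CN^{-\delta}L\int_{-w}^w|\phi'|,\qquad \sum_{m\to n}p_m^2\le CN^{-\delta}L.\tag{S8}
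$$

We now interpolate, in the manner of Lindeberg. For $q\in[0,1]$, form $Z_q$ from $Z$ by replacing each $p_m$ with $(1-q)p_m$ and adding an independent compound Poisson variable of intensity $qz\nu$. Then $Z_0$ has the law of $Z$, and the law of $Z_1$ does not depend on $n$. Put $\Psi_q(y)=\mathrm E(Z_q+y)^-$, which is nonincreasing in $y$.

By Eq. (S8), along any sequence of choices of $p$, $n$ and $q$,
$$z^{-1}\log\mathrm Ee^{aZ_q}\to\Gamma(a)=\int(e^{ay}-1)\,\nu(dy).$$
Since $\nu$ charges both half-lines, $\Gamma^*$ is finite and continuous. Since $\beta>0$, the minimum of $\Gamma$ is attained at some $a_0<0$, and $\gamma:=\Gamma^*(0)=-\Gamma(a_0)>0$.

For $|y|\le2w$, any fixed $\epsilon>0$ and large $N$, we have $\Pr(Z_q<-\epsilon z)\le\Psi_q(y)\le C\,\mathrm Ee^{a_0Z_q}$. Applying the Gärtner–Ellis theorem and letting $\epsilon\to0$ gives

$$
\Psi_q(y)=e^{-(\gamma+o(1))z}\quad\text{for }|y|\le2w,\qquad\text{so}\qquad\Psi_q(-2w)=N^{o(1)}\Psi_q(0).\tag{S9}
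$$

Let $\Psi_q^m$ be $\Psi_q$ with the $m$th Bernoulli term omitted. Then
$$
\partial_q\Psi_q(0)=z\int[\Psi_q(y)-\Psi_q(0)]\,\nu(dy)-\sum_{m\to n}p_m\big[\Psi^m_q(W_{nm})-\Psi^m_q(0)\big].
$$
Conditioning on the omitted term shows that $\Psi_q^m\le2\Psi_q$, and that $|\Psi_q^m(y)-\Psi_q(y)|\le2p_m\Psi_q(-2w)$ for $|y|\le w$. Replace $\Psi_q^m$ by $\Psi_q$, and apply Eq. (S8) with $\phi=\Psi_q-\Psi_q(0)$. The result is
$$|\partial_q\Psi_q(0)|\le CN^{-\delta}L\,\Psi_q(-2w)=o(1)\,\Psi_q(0),$$
where the last step uses Eq. (S9). Hence $\mathrm EZ^-=(1+o(1))\Psi_1(0)$, uniformly in $n$. Since $u\cdot\mathbf 1=1$ and $\|u\|_1\le C$, Eq. (S7) gives

$$
b=(1+o(1))\frac{\Psi_1(0)}{\beta k}=k^{-1}e^{-(\gamma+o(1))kX}.
$$

This proves (e), provided $2c_0\gamma<\kappa/4$. ∎

Equations (2) and (S3) give $|\lambda-1|X\le N^{-\kappa/3}V$. On the event in (b), we therefore have

$$
X'-X=b+O(N^{-\kappa/3}V)=O(N^{-3\delta}V).\tag{S10}
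$$

### Derivation of the range of activity

Let $p(0)=S_0\mathbf 1$ and $p(t+1)=\sigma(As(t))$, and define $X_t$, $V_t$ and $x(t)$ from $p(t)$. Let $\mathcal F_t$ be generated by $s(0),\dots,s(t-1)$, so that $p(t)$ is $\mathcal F_t$-measurable.

**Lemma 3.** *With probability at least $1-N^{-10}$, for every $t\le T_*$ the vector $p(t)$ is regular and $|S(t)-X_t|\le3N^{-\delta}V_t$.*

*Proof.* The vector $p(0)$ is regular. Suppose that $p(0),\dots,p(t)$ are regular and that the event in Lemma 2(b) occurred at each of these steps. The bound on $S(t)$ follows from that event and the two type vectors in Eq. (S3). It suffices to show that $p(t+1)$ is regular, because $(T_*+1)\exp(-cN^{\kappa/3})\le N^{-10}$.

By Eq. (S10), each of $X$, $1-X$ and $V$ changes by a factor $1+o(1)$ per step. By Lemma 2(d,e), $X$ increases if $X\le2c_0\eta^2$ and decreases if $1-X\le2c_0\eta$. The first condition in Eq. (S3) is therefore preserved.

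Let $\zeta=p(t+1)-Ap(t)$. Lemma 2(a,b) gives $|f\cdot\zeta|\le2N^{-3\delta}V_t$ for $f\in\mathcal V$. Direct substitution gives

$$
x(t+1)=Ax(t)+\omega(t),\qquad\omega(t)=X_t(R-\lambda\mathbf 1)+\zeta-(u\cdot\zeta)\mathbf 1.\tag{S11}
$$

By Lemma 1(iii) and $X_t\eta\le V_t/c_0$, we have $|f\cdot\omega(t)|\le CN^{-3\delta}V_t$ for all $f\in\mathcal V$. In particular, $\|A\omega(t)\|_\infty\le CN^{-3\delta}V_t$. The same bounds hold at all earlier times.

The vector $\xi(t)=Ax(t)$ is orthogonal to $u$, so $\xi(t+1)=B\xi(t)+A\omega(t)$. Iterate this recursion $J$ steps backwards from time $t$, or back to time $0$, where $\xi=0$. The matrix $B$ has bounded absolute row sums, and
$$\|B^J\xi\|_\infty\le(C\eta)^J\sqrt N\,\|\xi\|_\infty\le N^{-1}\|\xi\|_\infty.$$
Regularity bounds $\|\xi(t-J)\|_\infty$ by $V_{t-J}$. Hence $\|\xi(t)\|_\infty\le CN^{-3\delta}V_t$, with $C$ independent of $t$.

Equation (S11) now gives $|f\cdot x(t+1)|\le CN^{-3\delta}V_t\le N^{-\delta}V_{t+1}$, which is the third condition in Eq. (S3). For the second, $\sigma$ is 1-Lipschitz and fixes $X_t$, so
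$$\|x(t+1)\|_\infty\le\|As(t)-X_t\mathbf 1\|_\infty+|X_{t+1}-X_t|=O(\eta+N^{-3\delta})\le N^{-\delta}.\qquad∎$$

Lemma 3 proves part (A) of the Theorem, and allows us to replace $S(t)$ by $X_t$ in parts (C) and (D). It also gives $|p_n(t)-X_t|\le N^{-\delta}$. By Azuma's inequality and a union bound, $\max_n|T^{-1}\sum_{t<T}(s_n(t)-p_n(t))|\to0$ in probability. For part (B), it therefore suffices to show that $T^{-1}\sum_{t<T}X_t\to\rho(\theta)$ in probability.

### Derivation of the activity distribution and $\rho(\theta)$

Truncate the function $Y$ to take values in $[-1,\frac12]$, extend it monotonically to the real line, and write $Y_t=Y(X_t)$. The truncation has no effect at regular states, or within $o(V)$ of them. We have $Y=-1+o(1)$ in the lower layer and $Y=\frac12+o(1)$ in the upper layer.

For $h\in C^1[-1,\frac12]$, put $F(X)=\int_0^Xh(Y(a))\,da$. Then $F$ is Lipschitz with constant $\|h\|_\infty$, and $F(X)\to h(0)X$ uniformly on $[0,1]$. Within $o(V)$ of a regular $X$,
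$$F''=\frac{h'(Y(X))+o(1)}{V\log k}.$$
By Lemma 2(a,c), and since $(\lambda-1)^2X^2=o(V/N)$,
$$\mathrm E(X'-X)^2=(1+o(1))V/N_e+o(V|b|).$$

Let $P_t=\tau|b|$ when $p(t)$ is regular and in the lower layer, and $P_t=0$ otherwise. Define $Q_t$ in the same way for the upper layer. By Lemma 2(a,d,e), $\tau b=P_t-Q_t+o(1)$ at regular states. Taylor's formula and Eq. (S10) now give, for regular $p(t)$,

$$
\begin{aligned}
\tau\,\mathrm E[F(X_{t+1})-F(X_t)\mid\mathcal F_t]={}&\tfrac12h'(Y_t)+\theta_NX_th(Y_t)+o(1)\\
&+[h(-1)+o(1)]P_t-[h(\tfrac12)+o(1)]Q_t.
\end{aligned}\tag{S12}
$$

The exceptional event in Lemma 2(b) contributes $o(1)$, because $|X'|\le C$ always. If $h$ vanishes near $\frac12$, the $Q_t$ term is absent altogether. An irregular $p(t)$ has probability at most $N^{-10}$ and causes an error $O(\tau)$. Such states are negligible in all expectations below.

*Finite $\theta$.* Fix $K$ and consider times $t_1\le t_2\le\min(t_1+K\tau,T_*)$. Write $\sum'$ for $\tau^{-1}\sum_{t_1\le t<t_2}$. All estimates are uniform in $t_1$ and $t_2$.

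Summing Eq. (S12) with $h(y)=-y$ gives
$$\mathrm E\textstyle\sum'(P_t+Q_t)\le C_K.\tag{S13}$$
Next take $h$ with $|h|\le2\epsilon$ and $h'\ge\mathbb 1_{[-\epsilon,\epsilon]}$. Equations (S12) and (S13) give
$$\mathrm E\textstyle\sum'\mathbb 1\{|Y_t|\le\epsilon\}\le C_K\epsilon+o(1).\tag{S14}$$
At a regular state with $|Y_t|>\epsilon$, the value $X_t$ is within $k^{-\epsilon}$ of $\mathbb 1\{Y_t>0\}$. Consequently
$$\mathrm E\textstyle\sum'\big|X_t-\mathbb 1\{Y_t>0\}\big|\to0.\tag{S15}$$

Let $\varphi$ be either a continuous function on $[-1,\frac12]$ or $\mathbb 1\{y>0\}$, and let $\bar\varphi$ be its mean under the law in part (C). Define
$$
h(y)=2e^{-2\theta y^+}\int_{-1}^y(\varphi(a)-\bar\varphi)\,e^{2\theta a^+}da.
$$
This function vanishes at both endpoints and solves $\frac12h'+\theta\,\mathbb 1\{y>0\}h=\varphi-\bar\varphi$ for $y\neq0$. Its derivative is continuous except for a possible jump at $0$.

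Modify $h$ on $[-\epsilon,\epsilon]$ to make it $C^1$, keeping its derivative bounded independently of $\epsilon$, and sum Eq. (S12). The boundary terms vanish in the limit by Eq. (S13). The modification costs $O(\epsilon)$ by Eq. (S14). In the term $\theta_NX_th(Y_t)$, Eq. (S15) lets us replace $X_t$ by $\mathbb 1\{Y_t>0\}$. Letting $N\to\infty$ and then $\epsilon\to0$, we obtain

$$
\mathrm E\Big[h(0)(X_{t_2}-X_{t_1})-\textstyle\sum'(\varphi(Y_t)-\bar\varphi)\,\Big|\,\mathcal F_{t_1}\Big]\to0\quad\text{in mean absolute value}.\tag{S16}
$$

Divide $[0,T)$ into blocks of length $\lfloor K\tau\rfloor$ and a negligible remainder. Consider the average of $\varphi(Y_t)-\bar\varphi$ over a block. By Eq. (S16), its conditional mean at the start of the block has expected absolute value at most $C/K+o(1)$. The block averages minus these conditional means are bounded martingale differences, and the number of blocks diverges. Letting $N\to\infty$ and then $K\to\infty$ gives
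$$T^{-1}\sum_{t<T}\varphi(Y_t)\to\bar\varphi\quad\text{in probability}.$$
This proves (C). For $\varphi=\mathbb 1\{y>0\}$,
$$\bar\varphi=\frac{\int_0^{1/2}e^{2\theta y}dy}{1+\int_0^{1/2}e^{2\theta y}dy}=\rho(\theta),$$
and Eq. (S15) then proves (B) for finite $\theta$.

*Infinite $\theta$.* Average the expectation of Eq. (S12) over $t<T$. The left side is $O(\tau/T)=o(1)$.

For $\theta=-\infty$, take $h(y)=1+2y$. Both boundary terms are nonpositive, so the time average of $\mathrm E[X_th(Y_t)]$ is at most $2/|\theta_N|$. Considering $Y\ge-\frac14$ and $Y<-\frac14$ separately shows that $Xh(Y)\ge X/2-2k^{-1/4}$ at regular states. The time average of $X_t$ therefore tends to $0$ in probability.

For $\theta=+\infty$, take $h=\phi^2$, where $\phi$ is $C^1$, equals $\sqrt{y+2}$ on $[-1,\frac14]$, and vanishes near $\frac12$. The $P_t$ term is nonnegative and the $Q_t$ term is absent. For $Y\le\frac14$ we have $\frac12h'+\theta_NXh\ge\frac12$. For $Y>\frac14$ we have
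$$\tfrac12h'+\theta_NXh\ge\phi\phi'+\tfrac12\theta_N\phi^2\ge-\frac{(\phi')^2}{2\theta_N}=-o(1).$$
So the expected fraction of time with $Y_t\le\frac14$ tends to zero. At all other times $X_t\ge1-k^{-1/4}$. This completes (B).

### Derivation of the switching rates

Let $\theta$ be finite and write $\rho=\rho(\theta)$. For $\varphi=\mathbb 1\{y>0\}$ we have $h(0)=-2\rho$. Equations (S15) and (S16) give
$$
\mathrm E[X_{t_2}\mid\mathcal F_{t_1}]-X_{t_1}=-\frac1{2\rho}\textstyle\sum'\big(\mathrm E[X_t\mid\mathcal F_{t_1}]-\rho\big)+o(1),
$$
where the error is measured in mean absolute value and is uniform in $t_2$. By the discrete Gronwall inequality, in the same sense,

$$
\mathrm E[X_{t_2}\mid\mathcal F_{t_1}]=\rho+(X_{t_1}-\rho)\exp\Big(-\frac{t_2-t_1}{2\rho\tau}\Big)+o(1).\tag{S17}
$$

Since $X(1-X)$ is concave, Jensen's inequality and Eq. (S17) give
$$\mathrm EV_{t_2}\le\mathrm EV_{t_1}+C(t_2-t_1)/\tau+o(1).$$
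Take $t_2=\lfloor\hat t\tau\rfloor$ with $\hat t>0$, and average over $t_1\in[t_2-\epsilon\tau,t_2)$. By Eq. (S15), $\limsup\mathrm EV_{t_2}\le C\epsilon$ for every small $\epsilon>0$. Thus at each fixed $\hat t>0$, the difference between $X_{\lfloor\hat t\tau\rfloor}$ and $\mathbb 1\{X_{\lfloor\hat t\tau\rfloor}>\frac12\}$ tends to zero in mean absolute value.

Equation (S17) therefore gives the limiting law of this indicator conditionally on the entire past at any earlier time. It is the transition law of the two-state chain with upward rate $\rho/(2\rho)=\frac12$ and downward rate $(1-\rho)/(2\rho)=\theta/(e^\theta-1)$. The case $t_1=0$, where $X_0=S_0$, identifies the initial law. Induction on the number of observation times proves (D), and completes the proof of the Theorem. ∎

### Derivation of the Corollary

If $A=A^0$, then $\lambda=\lambda_0$, which obeys Eq. (2) on $\mathcal G_N$. By Lemma 1, $\theta_N$ equals $\varsigma\sqrt{N_e/k}\,\log k$ times an asymptotically standard normal variable. This prefactor is at least $cN^{\kappa/2}$, so each of the events $\theta_N\ge L$ and $\theta_N\le-L$ has probability tending to $1/2$.

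Part (B) holds along every sequence of networks in $\mathcal G_N$, and hence uniformly over the networks of $\mathcal G_N$ in either event. The firing rates therefore tend to $1$ on the first event and to $0$ on the second. ∎
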